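\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\om}{\omega}

\begin{document}
\title{A Short Proof of Synchronization for Pulse-Coupled Oscillators on Rooted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulse coupling, in which oscillators react only to each other's firing, is a basic model of biological synchrony and of clock synchronization in sensor networks. Proskurnikov and Cao proved that pulse-coupled oscillators of equal period synchronize under three conditions: the interaction graph has a root, the initial phases lie on an arc shorter than $\pi$, and the phase responses are of delay-advance type, free of overshoot and continuous except possibly at $\pi$. Their argument goes through the continuous dependence of hybrid trajectories on the initial data. This paper gives a short self-contained proof of the same theorem. In a rotating frame, each period of the motion is a composition of $N$ fixed continuous averaging maps, one for each oscillator, taken in some order. It then suffices to apply one such composition to a limit point with the fewest extremal entries.
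\end{abstract}

\section{Introduction}

Fireflies~\cite{Buck}, pacemaker cells~\cite{Peskin} and the nodes of a sensor network~\cite{HongScaglione} can agree on a common rhythm by exchanging brief signals. In the standard model of \emph{pulse-coupled oscillators} (PCO), each unit has a phase that grows at a constant rate. On completing a cycle the unit emits a pulse, which shifts the phases of its neighbors according to their \emph{phase response curves} (PRC).

The classical analysis of Mirollo and Strogatz~\cite{MirolloStrogatz} concerns all-to-all coupling, where the oscillators keep their firing order. On a general graph this order may change from one cycle to the next. Wang, N\'u\~nez and Doyle~\cite{WND12,NWD15} treated strongly connected graphs, special \emph{delay-advance} PRC maps and initial phases within a half-circle, using the length of the shortest arc containing the phases as a Lyapunov function. Proskurnikov and Cao~\cite[Theorem~2]{PC} kept the half-circle condition and extended the result to all \emph{rooted} graphs and to heterogeneous nonlinear PRC maps satisfying Assumption~\ref{ass.psi} below. Later work has removed the restriction on initial phases for chains and directed trees~\cite{GaoWang}, or has used a different resetting rule~\cite{JPC}. To the best of our knowledge, the proof in~\cite{PC} is still the only one covering the full theorem.

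That proof has three stages after the solution is constructed. First, the firing times and phases are shown to depend continuously on the initial condition. This needs an inductive estimate of firing times, since a perturbation may split simultaneous events. Second, the arc is shown to shrink after $N-1$ rounds of firing, where $N$ is the number of oscillators. Third, compactness makes the shrinking uniform.

In this paper we prove the theorem of~\cite{PC}, under the same assumptions, without any of these stages. In a rotating frame, a pulse of oscillator $j$ acts by a fixed continuous map $B_j$, and each period contains exactly one pulse of each oscillator. We never determine the order of the pulses. There are only $N!$ orders, so one of them recurs along a subsequence, and this replaces continuous dependence. Choosing a limit point with the fewest extremal entries then reduces the analysis to a \emph{single} round.

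Several ingredients are borrowed. The invariance of a short rotating arc is from~\cite{WND12,NWD15}. The observation that oscillators can leave the ends of the arc but cannot join them is from~\cite[Lemma~2]{PC}, which follows the consensus theory of Moreau~\cite{Moreau}. Simultaneous pulses are processed one at a time also in~\cite{NWD15,GaoWang}, and the maps $B_j$ are nonlinear versions of broadcast gossip updates~\cite{Aysal}. Operators indexed by the firing order appear in the local stability analysis of a PCO model with delays~\cite{TWG}. Passing to a limit point of iterated averaging maps is the method of Krause~\cite{Krause} and of Lorenz and Lorenz~\cite{Lorenz}. Our contribution is to combine an exact reduction to the maps $B_j$ with the minimal choice of a limit point. No result of the cited papers is used in the proof.

Section~\ref{sec.prelim} fixes the notation, and Section~\ref{sec.setup} describes the model. Section~\ref{sec.main} contains the entire proof, and Section~\ref{sec.concl} gives concluding comments.

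\section{Preliminaries and notation}\label{sec.prelim}

We write $\ii$ for the imaginary unit and $f(t+)$ for the right limit of $f$ at $t$. The remainder $u\bmod 2\pi$ is taken in $[0,2\pi)$. For $x\in\mathbb R^N$, the smallest and largest entries are $\min x$ and $\max x$. A \emph{limit point} of a sequence is the limit of one of its subsequences.

A node of a directed graph is a \emph{root} if every other node can be reached from it by a directed walk. The graph is \emph{rooted} if it has such a node.

\section{The problem setup}\label{sec.setup}

The model and both assumptions are those of~\cite{PC}.

\subsection{Mathematical model of the PCO network}

There are $N>1$ oscillators with a common frequency $\om>0$, period $T=2\pi/\om$ and phases $\theta_i(t)\in[0,2\pi]$. They are the nodes of a directed graph $G$. The set $N_i$ consists of $i$ and all nodes $j$ with an arc from $j$ to $i$. Oscillator $j$ \emph{fires} at time $t$ if $\theta_j(t)=2\pi$. The set of all such $j$ is denoted by $I(t)$, and $t$ is an \emph{event instant} if $I(t)\ne\emptyset$.

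The reaction of oscillator $i$ to one pulse is given by its \emph{phase transition curve} $\Psi_i:[0,2\pi]\to\mathbb R$. In terms of the PRC map $\Phi_i$ and the coupling gain $c_i$, one has $\Psi_i(\theta)=\theta+c_i\Phi_i(\theta)$. The phases evolve according to
\begin{align}
\dot\theta_i(t)&=\om &&\text{if } I(t)=\emptyset,\label{eq.flow}\\
\theta_i(t+)&=\Psi_i^{k_i}(\theta_i(t))\bmod 2\pi &&\text{if } I(t)\ne\emptyset.\label{eq.jump}
\end{align}
Here $k_i=|I(t)\cap N_i|$, and $\Psi_i^k$ is the $k$th iterate of $\Psi_i$, with $\Psi_i^0$ the identity. A \emph{solution} is a left-continuous function that obeys~\eqref{eq.flow},~\eqref{eq.jump} and has finitely many event instants on each compact interval.

\begin{definition}
The oscillators \emph{synchronize} if
\begin{equation}\label{eq.sync}
e^{\ii\theta_i(t)}-e^{\ii\theta_j(t)}\xrightarrow[t\to\infty]{}0\quad\text{for all } i,j.
\end{equation}
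\end{definition}

\subsection{Assumptions}

The first assumption says that a pulse draws the receiver toward the sender, but not all the way.

\begin{assum}\label{ass.psi}
Each $\Psi_i$ is continuous on $[0,2\pi]\setminus\{\pi\}$, fixes the points $0$ and $2\pi$, and satisfies
\begin{align*}
0&<\Psi_i(\theta)<\theta &&\text{for } 0<\theta<\pi,\\
\theta&<\Psi_i(\theta)<2\pi &&\text{for } \pi<\theta<2\pi.
\end{align*}
\end{assum}

\begin{assum}\label{ass.init}
The points $e^{\ii\theta_1(0)},\ldots,e^{\ii\theta_N(0)}$ lie on an arc of the unit circle of length less than $\pi$.
\end{assum}

Accordingly, we fix an interval $J=[a,b]$ with $b-a<\pi$ and integers $\nu_i(0)$ such that $\theta_i(0)+2\pi\nu_i(0)\in J$ for all $i$. After a shift by a multiple of $2\pi$ we may suppose that $a\le 0$.

\section{Main result}\label{sec.main}

Subsection~\ref{subsec.basic} rewrites the network as a sequence of averaging steps. Subsection~\ref{subsec.sync} shows that on a rooted graph these steps lead to agreement.

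\subsection{Basic properties of the solutions}\label{subsec.basic}

The function $\Psi_i(\theta)-\theta$ vanishes at $0$ and $2\pi$, so it extends to a $2\pi$-periodic function $Q_i$ on $\mathbb R$. By Assumption~\ref{ass.psi}, $Q_i$ is continuous on $(-\pi,\pi)$, and for $0<|u|<\pi$ the number $u+Q_i(u)$ lies strictly between $0$ and $u$. For $x\in J^N$ and each node $j$, define $B_jx$ by
\[
(B_jx)_i=\begin{cases}
x_i+Q_i(x_i-x_j), & j\in N_i,\\
x_i, & j\notin N_i.
\end{cases}
\]
Since $|x_i-x_j|<\pi$, the map $B_j$ is continuous and has the following property.

\smallskip
\noindent\textbf{(P)} \emph{$B_j$ moves the $i$th entry if and only if $j\in N_i$ and $x_i\ne x_j$. In that case the new value lies strictly between $x_i$ and $x_j$.}
\smallskip

In particular, $B_j$ maps $J^N$ into itself, does not decrease $\min x$ and does not increase $\max x$.

Given a solution, let $\nu_i(t)$ be $\nu_i(0)$ plus the number of times oscillator $i$ fires on $[0,t)$. Its phase in the rotating frame is
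\begin{equation}\label{eq.x}
x_i(t)=\theta_i(t)+2\pi\nu_i(t)-\om t.
\end{equation}
We sample the motion at the instants $t_n=(\pi-a)/\om+nT$, where $n=0,1,\ldots$

\begin{lemma}\label{lem.rounds}
Under Assumptions~\ref{ass.psi} and~\ref{ass.init}, the solution exists on $[0,\infty)$ and is unique. Moreover,
\begin{enumerate}
\item $x(t)$ stays in $J^N$ and is constant between events; at an event instant, $x(t+)$ is obtained from $x(t)$ by applying the maps $B_j$, $j\in I(t)$, one after another;
\item every oscillator fires exactly once on each $[t_n,t_{n+1})$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
After a jump all phases are below $2\pi$, and they run freely until the largest one reaches $2\pi$. Thus~\eqref{eq.flow} and~\eqref{eq.jump} determine the solution uniquely from each event to the next. We verify 1) along this construction. Clearly $x(0)\in J^N$, and $x$ is constant during a free run.

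Let $t$ be an event instant with $x(t)\in J^N$. Carry out the jump~\eqref{eq.jump} in steps: deliver the pulses of the oscillators $j\in I(t)$ one at a time, and reduce modulo $2\pi$ at the end. Since $\Psi_j(2\pi)=2\pi$, the firing oscillators stay at $2\pi$ during the delivery. Hence, when the pulse of $j$ is delivered,~\eqref{eq.x} gives
\[
\theta_i\equiv x_i-x_j \pmod{2\pi}\quad\text{for all } i.
\]
The pulse therefore adds $Q_i(\theta_i)=Q_i(x_i-x_j)$ to $\theta_i$ whenever $j\in N_i$, that is, it replaces $x$ by $B_jx\in J^N$. The same congruence shows that $\theta_i\neq\pi$, so phases in $[0,2\pi)$ remain in $[0,2\pi)$. The final reduction thus affects only the firing oscillators. Their phases drop by $2\pi$ and their counters $\nu_j$ grow by one, which leaves $x$ unchanged. This proves 1).

By~\eqref{eq.x}, $2\pi\nu_i(t)\le\om t+b$. So the events cannot accumulate in finite time, and the construction covers $[0,\infty)$. Finally, $x_i(t_n)\in J$ implies that
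\[
\theta_i(t_n)+2\pi\nu_i(t_n)=\om t_n+x_i(t_n)\in[2\pi n+\pi,\,2\pi n+2\pi).
\]
As $\theta_i(t_n)\in[0,2\pi]$, we get $\nu_i(t_n)=n$, which proves 2).
\end{IEEEproof}

\subsection{Synchronization criterion}\label{subsec.sync}

A root is needed, as noted in~\cite{PC}. A graph without one has two disjoint nonempty sets of nodes that receive no arcs from outside. If these sets start at two different common phases, they keep their phase difference forever. The theorem of Proskurnikov and Cao states that no further connectivity is required.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{ass.psi} and~\ref{ass.init} hold, and let $G$ be rooted. Then the oscillators synchronize. More precisely, there is a number $x_*\in J$ such that $e^{\ii(\theta_i(t)-\om t)}\to e^{\ii x_*}$ as $t\to\infty$ for every $i$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem.rounds} and (P), $\min x(t)$ is non-decreasing and $\max x(t)$ is non-increasing. Denote their limits by $m$ and $M$. In view of~\eqref{eq.x}, it suffices to show that $m=M$. Lemma~\ref{lem.rounds} also gives
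\[
x(t_{n+1})=R_nx(t_n),
\]
where $R_n$ is the composition of $B_1,\ldots,B_N$ in some order.

The sequence $x(t_n)$ lies in the compact set $J^N$, and each of its limit points has minimum $m$ and maximum $M$. Call an entry \emph{extremal} if it equals $m$ or $M$, and let $p$ be a limit point with the \emph{fewest} extremal entries. As there are finitely many orders, there is a subsequence $x(t_{n_k})\to p$ along which $R_{n_k}$ is one and the same composition $R$. By continuity, $Rp=\lim_k x(t_{n_k+1})$ is also a limit point.

Apply the factors of $R$ to $p$ one by one. By (P), all entries stay in $[m,M]$ and \emph{no move ends at $m$ or $M$}. So the extremal entries of $Rp$ are exactly those extremal entries of $p$ that are never moved. By the choice of $p$, no extremal entry of $p$ is moved.

Now let $p_i$ be extremal and $j\in N_i$. The factor $B_j$ does not move the $i$th entry, so by (P) the $j$th entry equals $p_i$ when this factor is applied. Since no move ends at an extremal value, the $j$th entry has had this value from the start, that is, $p_j=p_i$. Going backwards along a walk from a root $r$ to $i$, we obtain $p_r=p_i$ for every extremal $p_i$. Both $m$ and $M$ occur among the entries of $p$, and hence $m=p_r=M$.
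\end{IEEEproof}

\begin{remark}
The order in $R$ is inherited from the subsequence, and we do not need to know how the network started at $p$ would actually fire. For this reason the continuity of the explicit maps $B_j$ is enough, and nearly simultaneous events require no separate analysis.
\end{remark}

\begin{remark}
An extension to time-varying graphs is announced without proof in~\cite{PC}. The above argument yields the following version. Keep Assumptions~\ref{ass.psi} and~\ref{ass.init}, and let the sets $N_i$ depend on time. Suppose that, for some integer $K\ge1$ and every $n$, the arcs that actually carry a pulse during $[t_n,t_{n+K})$ form a rooted graph. Then~\eqref{eq.sync} holds.

Indeed, Lemma~\ref{lem.rounds} is unchanged, except that $B_j$ now depends on the current set of receivers. The passage from $x(t_{Kn})$ to $x(t_{K(n+1)})$ is a composition of $KN$ maps from a finite list, so there are again finitely many possibilities. The proof of Theorem~\ref{thm.main} applies to the sequence $x(t_{Kn})$, with $G$ replaced by the rooted graph of the arcs used in $R$.
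\end{remark}

\section{Conclusions and future works}\label{sec.concl}

Under Assumptions~\ref{ass.psi} and~\ref{ass.init}, synchronization on a rooted graph follows from two facts: every pulse is a continuous averaging step, and every oscillator fires once per period. The proof gives no convergence rate. It also does not recover the auxiliary results of~\cite{PC} that it bypasses, such as continuous dependence on the initial data or the existence of solutions without Assumption~\ref{ass.init}.

The half-circle condition is what allows the phases to be compared on the real line. It cannot simply be dropped, since two oscillators with $\Psi_i(\pi)=\pi$ may stay in antiphase~\cite{PC}. A natural question is which graphs and response curves bring all initial phases into an arc shorter than $\pi$ in finite time, after which Theorem~\ref{thm.main} applies.

\end{document}
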